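# The Query Complexity of Certified Robustness for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a regressor from black-box evaluations. For unbounded outputs, current certificates for the smoothed mean use a variance bound and a gradient estimate, and they can fall far short of the true robust radius. We determine how many evaluations it takes to close this gap. Let $C$ be the variance bound, $\epsilon$ the tolerance, $\sigma$ the noise level and $R\ge\sigma$ the radius, and put $V=(C/\epsilon^2)e^{R^2/\sigma^2}$. As $V\to\infty$, the optimal number of queries in dimension $d$ is
$$\Big[\,V\min(d,V)+\exp\big((\sqrt2\,R/\sigma+\sqrt{\log V})^2\big)\Big]^{1+o(1)},$$
provided $d$ is at least polylogarithmic in this quantity. The upper bound comes from an adaptive certificate with finite-sample validity. The lower bound holds for every adaptive algorithm.

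## 1 Introduction

A regressor used for steering or medical measurement should come with a guarantee that small input perturbations cannot move its output far. Randomized smoothing provides such guarantees for any architecture, by averaging the model over Gaussian noise (Cohen et al., 2019).

Zhang and Frank (2026) found the worst-case shift of a smoothed regressor given its variance and gradient. Their work leaves two gaps. First, the true radius can be much larger than these statistics reveal; their experiments report an average ratio of about 3.4. Second, their confidence intervals are only asymptotically valid. One could keep adding statistics, but this would not tell us what the best use of the model evaluations is.

In this work, we determine the optimal query exponent in their unbounded setting, jointly in the radius, the tolerance and the dimension. There are two obstacles. A rare region can carry very large outputs, and a random cubic term can conceal a harmful direction from adaptive queries. We give an algorithm whose cost matches the larger of the two.

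## 2 Related Work

**Higher-order certification and regression.** Mohapatra et al. (2020) and Levine et al. (2020) add gradient information to classification certificates, and Li et al. (2022) add a second noise distribution. Mohapatra et al. observe that all derivatives together determine the true radius, but give no query bound for computing it. Chiang et al. (2020) and Rekavandi et al. (2024) handle unbounded outputs through medians or trimmed means. We keep the mean, as Zhang and Frank do. We know of no earlier tight query bound for this problem, even at a fixed radius.

**Testing in Gaussian space.** De, Mossel and Neeman (2021) estimate the correlation of a bounded function with low-dimensional functions. Their query bound is dimension-free but exponential in the inverse accuracy. We borrow their idea of obtaining relevant directions from gradients of a slightly smoothed function. Our substitution $y\mapsto Ay/\|y\|$ is due to Ghazi, Kamath and Raghavendra (2018). Diakonikolas, Kane and Ma (2024) show, for learning a halfspace, that membership queries make the costs of rarity and dimension additive. We need a similar effect for arbitrary sets.

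**Lower bounds for linear measurements.** Spiked Gaussian matrices are the standard hard instances (Li and Woodruff, 2016; Simchowitz et al., 2018; Kacham and Woodruff, 2023). For testing positive semidefiniteness, adaptivity lowers the cost from about $\epsilon^{-4}$ to about $\epsilon^{-2}$ (Needell et al., 2022), which is why we use a tensor. Adaptive queries to a symmetric spiked tensor are studied in arXiv:2612.43030. Our tensor has one very short mode, and its analysis uses an analogue of the Bethe Hessian (Saade et al., 2014).

## 3 Preliminaries

**Notation and Setup.** Let $\gamma$ be the standard Gaussian measure and $X\sim\gamma$. A measurable base regressor $f:\mathbb R^d\to\mathbb R$ has smoothed regressor $g(x)=\mathbb E f(x+\sigma X)$. At the nominal input $z$ we are promised that $\operatorname{Var}f(z+\sigma X)\le C$. Some promise is necessary, since arbitrarily large values could otherwise be hidden on a tiny set.

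We rescale so that $z=0$ and $\sigma=C=1$. We write $\|\cdot\|_2$ for the $L^2(\gamma)$ norm, $\|\cdot\|$ for Euclidean and operator norms, and $\varphi,\bar\Phi$ for the normal density and upper tail. Put $w(y)=e^{Ry-R^2/2}$. For a unit vector $e$,
$$g(Re)=\mathbb E\big[f(X)\,w(\langle e,X\rangle)\big],\qquad w(y)^2\varphi(y)=e^{R^2}\varphi(y-2R).\tag{1}$$

**Threat Model and Certification Goal.** The true worst-case shift is
$$\Delta_f(R)=\sup_{\|\delta\|\le R}|g(\delta)-g(0)|.$$
A *certifier* is a randomized algorithm that evaluates $f$ at adaptively chosen points. For every $f$ satisfying the promise, it must accept with probability at least $2/3$ if $\Delta_f(R)\le\epsilon/2$, and with probability at most $1/3$ if $\Delta_f(R)>\epsilon$.

Define
$$V=e^{R^2}/\epsilon^2,\qquad T=R^2+\log V,\qquad N_{\rm tail}=\exp\big((\sqrt2R+\sqrt{\log V})^2\big).$$
The variance certificate of Zhang and Frank states that $\Delta_f(R)^2\le e^{R^2}-1$, so no queries are needed when $V\le1$. We assume throughout that $R\ge1$ and $V\ge2$. Note that $e^T\le N_{\rm tail}\le e^{4T}$.

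## 4 Certification via Black-Box Queries

**Theorem 4.1 (Optimal Query Exponent).** *Let $N=V\min(d,V)+N_{\rm tail}$.*

*(a) Fix $\xi>0$. For every $d$ and $\alpha\in(0,1/2)$, some algorithm makes $Ne^{O(\sqrt T)}\log(1/\alpha)$ queries and returns $\widehat\Delta$ such that, for every $f$ satisfying the promise,*
$$\Pr\big(|\widehat\Delta-\Delta_f(R)|\le\xi\epsilon\big)\ge1-\alpha .$$

*(b) For every $\eta>0$ there is $V_0$ such that, if $V\ge V_0$ and $d\ge T^2$, every certifier makes at least $N^{1-\eta}$ queries.*

Accepting when $\widehat\Delta\le(1-\xi)\epsilon$ gives a certificate with finite-sample confidence $1-\alpha$. With the same probability, it accepts whenever $\Delta_f(R)\le(1-2\xi)\epsilon$.

Three regimes illustrate the theorem in high dimension, in the original units.

**Small Tolerance.** At fixed $R/\sigma$, the cost is $(C/\epsilon^2)^{2+o(1)}$. Evaluating $g(z)$ to accuracy $\epsilon$ takes $O(C/\epsilon^2)$ samples, so certifying a prediction costs the square of making it.

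**Large Radius.** At fixed $C/\epsilon^2$, a budget of $n$ queries solves the certification problem up to radius $(\sqrt2-1+o(1))\,\sigma\sqrt{\log n}$. Beyond that radius, even the zero function cannot be certified.

**Just Beyond the Variance Certificate.** Let $\epsilon^2/C\to\infty$. As $V$ passes from $1$ to a large constant, the cost jumps from zero to $(\epsilon^2/C)^{2+o(1)}$. The lower bound here is Proposition 5.1.

## 5 Worst Case Functions

### 5.1 Warm-up: Hiding the Tail

The extremal function of Zhang and Frank is a multiple of $w-1$. Our first instance keeps only a thin slab of its tail.

**Proposition 5.1.** *If $V$ exceeds an absolute constant and $d\ge T^2$, every certifier makes at least $N_{\rm tail}\,e^{-O(\sqrt T)}$ queries.*

*Proof.* Let $t=2R+\sqrt{2\log V}-2$. For a unit vector $e$, put
$$S_e=\{x:\ t\le\langle e,x\rangle\le t+1,\ \ \|x-\langle e,x\rangle e\|^2\le d\}.$$
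Let $f_e$ be $(w(\langle e,x\rangle)-1)\mathbf 1_{S_e}$, scaled to unit $L^2$ norm. Since $w\ge2$ on $S_e$, (1) gives
$$\Delta_{f_e}(R)^2\ge\tfrac14\|w\mathbf 1_{S_e}\|_2^2\ge\tfrac18e^{R^2}\varphi\big(\sqrt{2\log V}-1\big)>\epsilon^2 .$$
For a fixed $x$ and uniformly random $e$, the spherical cap bound gives
$$\Pr(x\in S_e)\le\exp\Big(-\frac{dt^2}{2(d+(t+1)^2)}\Big)=O(e^{-t^2/2}),$$
because $t^4=O(d)$. With the same coins, the runs on $f=0$ and on $f_e$ agree unless the first run queries $S_e$. Hence $\Omega(e^{t^2/2})$ queries are needed. ∎

### 5.2 Incorporating a Cubic Term

**Proposition 5.2.** *Fix $\eta\in(0,1)$. If $V$ is large and $d\ge V^\eta$, every certifier makes at least $V\min(d,V)^{1-\eta}$ queries.*

*Proof Sketch* (see Appendix B for the full proof). We use the cubic $\sum_{j\le L}y_j(x^\top Y_jx-\operatorname{tr}Y_j)$ with Gaussian matrices $Y_j$. In the non-robust case, a rank-one spike is planted in one hidden combination $\sum_j\omega_jY_j$. If $\omega$ were known, the power method would find the spike. We show that, for every adaptive strategy and most $\omega$, the posterior of the spike stays essentially log-concave. Its second moment then moves too little for the spike to be detected.

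**Corollary 5.3 (Non-Adaptive Certifiers).** *If also $d\ge2T^2+2$, every non-adaptive certifier makes $\Omega\big(e^{2R^2}V\min(d,V)^{1-\eta}\big)$ queries.*

For example, take $\log V=16R^2$ and $d\ge V$. The optimal cost is $V^{2+o(1)}$, while every sampling scheme fixed in advance needs $V^{17/8-o(1)}$ queries.

*Proof of Theorem 4.1(b).* We may assume $\eta<1$. If $d\ge V^{\eta/4}$, combine Proposition 5.1 with Proposition 5.2 for $\eta/4$. Otherwise $N\le2N_{\rm tail}^{1+\eta/4}$, and Proposition 5.1 suffices. ∎

## 6 Estimation of the Worst-Case Shift

The algorithm has three ingredients, proved in Appendix C. In this section $T$ exceeds a large absolute constant, and $G$ denotes the smoothed version of a function $F$.

**Proposition 6.1 (Dimensionality Reduction).** *Let $\|f\|_2\le1$ and $m=\lceil T^cV\rceil$, where $c$ is a large absolute constant. Let $A$ be a standard Gaussian $d\times m$ matrix and $F(y)=f(Ay/\|y\|)$. With probability at least $0.9$, we have $\|F\|_2=O(1)$ and*
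$$\Big|\sup_{\|e\|=1}|G(Re)-G(0)|-\Delta_f(R)\Big|\le\epsilon .$$

Next we locate the regions where large outputs concentrate. The following is a Calderón–Zygmund-type decomposition by halfspaces, computed with queries. The whole space counts as a halfspace.

**Proposition 6.2 (Halfspace Peeling).** *Suppose we have a membership oracle for $S\subset\mathbb R^m$, where $\gamma(S)\le q$ and $m\le e^{O(T)}$. Let $e^{-O(T)}\le s\le1$, $|t|=O(\sqrt T)$ and $p=\bar\Phi(t)$. Using*
$$\operatorname{poly}(T)\cdot\frac q{sp}\Big(\frac ms+\frac1{sp}\Big)$$
*queries, one can find halfspaces such that, with probability at least $1-e^{-T}$:*

1. *their measures sum to $O(q/s)$;*
2. *the part $S'$ of $S$ outside them satisfies $\gamma(S'\cap\Sigma)\le sp$ for every halfspace $\Sigma$ of measure $p$.*

Importance sampling from these halfspaces estimates all shifts at once.

**Proposition 6.3 (Uniform Estimation).** *Let $F:\mathbb R^m\to\mathbb R$ satisfy $\|F\|_2\le1$, where $m\le e^{O(T)}$. With $\operatorname{poly}(T)(mV+N_{\rm tail})$ queries one can, with probability at least $0.99$, estimate $G(Re)$ to within $O(\epsilon)$ for all unit vectors $e$ simultaneously.*

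**Algorithm 1: Estimating the True Shift**

1. Query one Gaussian point and subtract its value from $f$.
2. If $d>V$, form $F$ as in Proposition 6.1. Otherwise let $F$ be $f$ with one ignored coordinate added.
3. Estimate $G(0)$ from $O(V)$ Gaussian samples, and all $G(Re)$ by Proposition 6.3.
4. Return the supremum over $e$ of the estimated $|G(Re)-G(0)|$.

*Proof of Theorem 4.1(a).* Step 1 preserves $\Delta_f$ and gives $\|f\|_2=O(1)$ with probability $0.99$. We divide by a constant wherever unit norm is required. When $d\le V$, the added coordinate makes the sphere project onto the whole ball. So in both cases the output is within $O(\epsilon)$ of $\Delta_f(R)$ with probability at least $0.8$.

Now replace $\epsilon$ by a small constant multiple of $\xi\epsilon$. This makes $T$ large and changes $N$ by a factor $e^{O(\sqrt T)}$. Abort any run that exceeds its budget, and take the median of $O(\log(1/\alpha))$ runs. ∎

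The theorem has three limitations. It counts only model evaluations, and the final maximization may take time exponential in $m$. It takes $C$ as given. Finally, the factor $N^{o(1)}$ and the range $R<\sigma$ remain undetermined.

## Impact Statement

This is a theoretical study of what black-box evaluation can establish about a regressor's robustness. Its constants have not been optimized for deployment.

---

# Appendix

Appendix A lists the known results that we use. Appendix B proves the cubic lower bound, and Appendix C analyzes the algorithm. Auxiliary notation is local to Appendix B and to each subsection of Appendix C.

## A Useful Lemmas

**(A1) Gaussian inequalities.** An $\ell$-Lipschitz function of $X$ exceeds its mean by $x$ with probability at most $e^{-x^2/2\ell^2}$. If $\gamma(\mathcal K)\ge1/2$, then $\mathbb E\operatorname{dist}(X,\mathcal K)\le1$. The log-Sobolev inequality states that $\mathrm{KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu\|\nabla\log(d\mu/d\gamma)\|^2$.

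**(A2) Entropy bounds.** If $d\nu/d\gamma\le e^K$ on $\mathbb R^m$, then $\|\mathbb E_\nu x\|^2\le2K$ and $\mathbb E_\nu\|x\|^2=O(m+K)$. Also $\mathbb E_\nu\langle a,x\rangle^2=O(1+K)$ for every unit vector $a$.

**(A3) Brascamp and Lieb (1976).** If $U$ is $\lambda$-strongly convex, the law with density proportional to $e^{-U}$ has covariance at most $I/\lambda$.

In the next two facts, each $\zeta_s$ is standard normal given the past, and its coefficient is predictable.

**(A4) Tropp (2011).** If symmetric $m\times m$ matrices satisfy $\sum_sE_s^2\preceq vI$, then
$$\Pr\Big(\max_t\Big\|\sum_{s\le t}\zeta_sE_s\Big\|\ge x\Big)\le2me^{-x^2/2v}.$$

**(A5) Abbasi-Yadkori et al. (2011, Theorem 1).** Let $U_t=\sum_{s\le t}\zeta_sv_s\in\mathbb R^m$, $\Gamma_t=\sum_{s\le t}v_sv_s^\top$ and $b>0$. With probability at least $1-e^{-x}$, for all $t$,
$$U_t^\top(bI+\Gamma_t)^{-1}U_t\le\log\det(I+\Gamma_t/b)+2x .$$
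If $\Gamma_t\preceq vI$ and $x\le m$, the choice $b=v\sqrt{m/x}$ yields $\|U_t\|^2\le\operatorname{tr}\Gamma_t+5v\sqrt{mx}$.

**(A6) Khaoulani (1992, Theorems 1 and 2).** For a $1$-Lipschitz function $\phi$ and a standard Gaussian $d\times m$ matrix $A$,
$$\mathbb E\sup_{\|e\|=1}\phi(Ae)\le\mathbb E\phi(X)+\sqrt m .$$

**(A7) Relative VC inequality** (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events cuts out at most $\Gamma$ subsets of any $2n$ points, and put $\Lambda=\log(8\Gamma/\alpha)/n$. With probability at least $1-\alpha$, the empirical measure of $n$ independent samples satisfies $|\widehat P(E)-P(E)|=O(\sqrt{\Lambda P(E)}+\Lambda)$ throughout the class.

## B Details and Proofs of Section 5.2

### B.1 An Adaptive Measurement Problem

Fix $\kappa\in(0,1/4]$ and $b\ge1$, and let $m\to\infty$. The notation $\tilde O$ hides powers of $\log m$. Put
$$L=\lceil m^{\kappa/2}\rceil,\quad p=m^{1-\kappa},\quad r=\sqrt p,\quad\lambda=m^{-\kappa/10},\quad\beta=\frac{\log m}{\sqrt m}.$$
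In round $t\le n\le m^b$, a deterministic algorithm chooses a symmetric $m\times m$ matrix $A_t$ from the history $\mathcal F_{t-1}$. Its choices always satisfy
$$\sum_t\langle A_t,M\rangle^2\le\|M\|_F^2\ \text{ for all }M,\qquad\sum_t\|A_t\|_F^2\le p^2.\tag{2}$$
Under $P_0$, it receives a fresh $\xi_t\sim\mathcal N(0,I_L)$. For a unit *key* $\omega\in\mathbb R^L$, the law $P_\omega$ draws $u\sim\mathcal N(0,I_m)$ once and adds $\beta h_t(u)\omega$ to each $\xi_t$, where $h_t(u)=\langle A_t,uu^\top-I\rangle$.

**Theorem B.1.** *For a uniformly random key, $\mathbb E_\omega\mathrm{TV}(P_\omega,P_0)\to0$ on $\mathcal F_n$, uniformly over algorithms.*

Let $\zeta_t=\langle\omega,\xi_t\rangle$, $W_t=\sum_{s\le t}\zeta_sA_s$ and $D_t=\sum_{s\le t}A_s^2$. By (2), $D_t\preceq mI$. Define
$$J_t=I-2\beta W_t+4\beta^2D_t,\qquad q_t(u)=\sum_{s\le t}\big(h_s(u)^2-4\|A_su\|^2+2\|A_s\|_F^2\big).$$
By Bayes' rule, the posterior density of $u$ under $P_\omega$ is proportional to
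$$\exp\big(-\tfrac12u^\top J_tu-\tfrac12\beta^2q_t(u)\big).$$
We treat the quadratic and quartic parts in turn.

### B.2 The Quadratic Part

**Lemma B.2.** *Under $P_0$ with an independent uniform key, with probability $1-o(1)$, every $t$ satisfies*
$$J_t\succeq2\lambda I,\qquad\|J_t-I\|_F\le\lambda r/8.\tag{3}$$

*Proof.* Doob's inequality gives $\max_t\|W_t\|_F=\tilde O(p)$ with probability $1-o(1)$. Also $\|D_t\|_F\le p\sqrt m$. Hence $\|J_t-I\|_F=\tilde O(p/\sqrt m)$, which gives the second bound. We prove the first in three steps.

**Step 1 (Heavily measured directions).** Let $\Pi_1=0$, and let $\Pi_{t+1}$ project onto the eigenvectors of
$$\Gamma_t=\sum_{s\le t}\Pi_s^\perp A_s^2\Pi_s^\perp$$
with eigenvalue above $p$. The $t$-th summand has norm at most $1$ and is supported on the subspace where $\Gamma_{t-1}\preceq pI$. By induction, the predictable projections $\Pi_t$ increase and $\|\Gamma_t\|\le p+1$. Since $\operatorname{tr}\Gamma_t\le p^2$, their ranks are at most $p$.

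For any increasing orthogonal projections $\mathcal P_t$ on the space of matrices,
$$\sum_t\langle A_t,\mathcal P_tM\rangle^2=\tilde O(\|M\|_F^2).$$
This is the Rademacher–Menshov argument. Write $\mathcal P_tM$ as a sum of $O(\log n)$ increments over dyadic intervals, apply Cauchy–Schwarz and (2), and use the orthogonality of increments of equal length.

Put $B_t=\Pi_t^\perp A_t\Pi_t$ and $E_t=A_t-B_t-B_t^\top$. Applying the last display to the projections $M\mapsto M\Pi_t$ and $M\mapsto\Pi_tM\Pi_t$ gives, for all unit vectors $a,y$,
$$\sum_t\langle a,B_ty\rangle^2=\tilde O(1),\qquad\sum_t\|\Pi_tA_t\Pi_ty\|^2=\tilde O(p).\tag{4}$$
The second bound follows by summing over an orthonormal basis of the range of $\Pi_n$.

We have $E_t=\Pi_tA_t\Pi_t+\Pi_t^\perp A_t\Pi_t^\perp$ and $A_t-B_t=A_t\Pi_t^\perp+\Pi_tA_t\Pi_t$. So (4) and the bound on $\Gamma_n$ give $\sum_tE_t^2\preceq\tilde O(p)I$ and $\sum_t\|(A_t-B_t)y\|^2=\tilde O(p)$. With $D_t\preceq mI$, the triangle inequality yields
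$$\sum_{s\le t}B_s^\top B_s\preceq D_t+\tilde O(\sqrt{mp})I.$$

**Step 2 (Approximate factorization).** Let $S_t=\sum_{s\le t}\zeta_sB_s$. By (A4), $\|W_t-S_t-S_t^\top\|=\tilde O(\sqrt p)$ for all $t$, with probability $1-o(1)$.

Let the columns of $U$ be an orthonormal basis of the range of $\Pi_n$, listed in order of entry and padded with zeros to $\lfloor p\rfloor$ columns. For each fixed unit vector $c$, the vector $B_sUc$ is predictable, because $B_s$ annihilates all later columns.

By (4), we may apply (A5) to these vectors with $v=\tilde O(1)$ and $x=\tilde O(p)$. Take a union bound over a $1/m$-net of vectors $c$. The quadratic forms involved have norm $\tilde O(m)$, so passing from the net to the sphere costs $\tilde O(1)$. Thus, with probability $1-o(1)$, we have $S_t^\top S_t\preceq D_t+\tilde O(\sqrt{mp})I$ for all $t$. Consequently
$$J_t\succeq(I-2\beta S_t)^\top(I-2\beta S_t)-\tilde O(m^{-\kappa/2})I.\tag{5}$$

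**Step 3 (Averaging over the key).** Write $2\beta S_t=\sum_j\omega_jH_j$, where $H_j=2\beta\sum_{s\le t}\xi_{sj}B_s$ does not depend on $\omega$. Apply (A5) to $\sum_{s,j}\xi_{sj}B_sUc_j$ with $x=m$, over a $1/2$-net of unit vectors $(c_1,\dots,c_L)$. Since $pL=o(m)$, with probability $1-o(1)$ we obtain, for all $t$,
$$\sum_jH_jH_j^\top\preceq K^2I,\qquad\text{where }3\le K=\tilde O(1).$$
Condition on such a history. Then $\|2\beta S_t\|\le K$ and $\sum_{j_1,\dots,j_k}\|H_{j_1}\cdots H_{j_k}\|_F^2\le mK^{2k}$.

For independent keys $\omega,\omega'$, the second-moment matrix of $\omega^{\otimes k}$ has Frobenius norm $(\mathbb E\langle\omega,\omega'\rangle^{2k})^{1/2}\le(k/L)^{k/2}$. This also bounds its operator norm, so
$$\mathbb E_\omega\|(2\beta S_t)^k\|_F^2\le mK^{2k}(k/L)^{k/2}.$$
Take the constant $k=\lceil4(b+2)/\kappa\rceil$. By Markov's inequality and a union bound, $\|(2\beta S_t)^k\|\le1/2$ for all $t$, with probability $1-o(1)$. Then $\|(I-2\beta S_t)^{-1}\|\le2\sum_{i<k}K^i=\tilde O(1)$, and (5) gives $J_t\succeq2\lambda I$. ∎

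### B.3 The Quartic Part

The polynomial $q_t$ is the fourth Hermite component of $\sum_{s\le t}(u^\top A_su)^2$. Hence, under $\gamma$,
$$\mathbb Eq_t^2\le24\sum_{s,s'}\langle A_s,A_{s'}\rangle^2\le24p^2 .$$
Moreover $\mathbb E\|\nabla q_t\|^2=4\mathbb Eq_t^2$, $\mathbb E\|\nabla^2q_t\|_F^2=12\mathbb Eq_t^2$ and $\mathbb Eh_t^2\le2$. For a large absolute constant $c$, the set
$$\mathcal K_t=\{u:\ \|u\|\le c\sqrt m,\ \ |h_t|\le c,\ \ |q_t|+\|\nabla q_t\|+\|\nabla^2q_t\|_F\le cp\}$$
therefore has Gaussian measure at least $1/2$. It is symmetric and predictable; we set $h_0=q_0=0$. Let $\mathcal G_t$ be its closed $r$-neighborhood.

By (2) and Cauchy–Schwarz, the third derivative of $q_t$ along unit vectors is at most $24\|u\|$. Put $\psi=\beta^2q_t/2$. Since $p\le r\sqrt m$, Taylor's formula gives, on the $2r$-neighborhood of $\mathcal K_t$,
$$|\psi|\le\chi r^2,\qquad\|\nabla\psi\|\le\chi r,\qquad\|\nabla^2\psi\|\le\chi,\qquad\beta^2|h_t|\le\chi,\tag{6}$$
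where $\chi=O(\beta^2r\sqrt m)=o(\lambda)$.

**Lemma B.3.** *Suppose $J=J_t$ satisfies $J\succeq\lambda I$ and $\|J-I\|_F\le\lambda r/4$. Let $\mu$ be the posterior at time $t$, conditioned on $\mathcal G_t$. Then:*

1. *$\mu(\operatorname{dist}(u,\mathcal K)>r)\le2e^{-\lambda r^2/16}$ whenever $\gamma(\mathcal K)\ge1/2$;*
2. *$\|\mathbb E_\mu uu^\top-I\|_F\le3r$.*

*Proof.* For $x,y\in\mathcal G_t$,
$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle-3\chi\|y-x\|^2.$$
This follows from the Hessian bound in (6) if $\|y-x\|\le r$, and from the first two bounds otherwise. For arbitrary $y$, define $\tilde\psi(y)$ as the larger of $-\chi r^2$ and the supremum of the right side over $x\in\mathcal G_t$.

The function $\tilde\psi$ is even, agrees with $\psi$ on $\mathcal G_t$, and takes values in $[-\chi r^2,2\chi r^2]$. Also $\tilde\psi+3\chi\|\cdot\|^2$ is convex. The law $\tilde\mu\propto e^{-u^\top Ju/2-\tilde\psi}$ is therefore centered, has covariance at most $2I/\lambda$ by (A3), and has density at most $e^{3\chi r^2}$ relative to $\mathcal N(0,J^{-1})$.

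The function $\operatorname{dist}(J^{-1/2}X,\mathcal K)$ is $\lambda^{-1/2}$-Lipschitz in $X$. Its mean is at most
$$1+\|J^{-1/2}-I\|_F\le1+\|J-I\|_F/\sqrt\lambda\le r/2 .$$
By (A1),
$$\tilde\mu(\operatorname{dist}(u,\mathcal K)>r)\le e^{3\chi r^2-\lambda r^2/8}\le e^{-\lambda r^2/16}.$$
Taking $\mathcal K=\mathcal K_t$ shows that $\mu=\tilde\mu(\cdot\mid\mathcal G_t)\le2\tilde\mu$. This proves the first claim, and also gives $\Sigma:=\mathbb E_\mu uu^\top\preceq4I/\lambda$.

Put $x=\|\Sigma-I\|_F$. Gaussians maximize entropy at fixed covariance, so
$$\mathrm{KL}(\mu\|\gamma)\ge\tfrac12\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\ge\lambda x^2/16.$$
The density bound and $\log\det J\le\operatorname{tr}(J-I)$ give
$$\mathrm{KL}(\mu\|\gamma)\le1+3\chi r^2+\tfrac12\operatorname{tr}\big((I-J)(\Sigma-I)\big)\le\lambda r^2/16+\lambda rx/8.$$
Hence $x^2\le r^2+2rx$, and $x\le3r$. ∎

### B.4 Proof of Theorem B.1

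Fix $\omega$. Let $\tau$ be the first time that (3) fails, or $n$ if it never does. We work under $P_\omega$ and put $b_t=\mathbb E[uu^\top-I\mid\mathcal F_t]$.

Given $\mathcal F_{t-1}$, the response $\xi_t$ is a Gaussian mixture. The gradient of its log-density relative to $\gamma$ is $\beta\langle A_t,b_t\rangle\omega$. The chain rule and the log-Sobolev inequality therefore give
$$\mathrm{KL}\big(P_\omega|_{\mathcal F_\tau}\,\|\,P_0|_{\mathcal F_\tau}\big)\le\frac{\beta^2}2\,\mathbb E\sum_{t\le\tau}\langle A_t,b_t\rangle^2\le\frac{\beta^2}2\,\mathbb E\|b_\tau\|_F^2 .\tag{7}$$
The last step uses $b_t=\mathbb E[b_\tau\mid\mathcal F_t]$ on $\{t\le\tau\}$, Jensen's inequality and (2).

Since $\mathcal K_t$ is predictable, Lemma B.3 at time $t-1$ gives
$$\Pr(t\le\tau,\ u\in\mathcal G_{t-1}\setminus\mathcal G_t)\le2e^{-\lambda r^2/16}.$$
So outside an event of probability $e^{-m^{\Omega(1)}}$, we have $u\in\mathcal G_t$ and $|\zeta_t-\beta h_t(u)|\le m^{1/4}$ for all $t\le\tau$. In that case (6) gives
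$$\|J_\tau-J_{\tau-1}\|_F\le2\chi+2\beta m^{1/4}+4\beta^2\le\lambda,$$
so $J_\tau$ still satisfies the hypotheses of Lemma B.3.

Consider the event that $u\in\mathcal G_\tau$ and $J_\tau$ satisfies those hypotheses. Its contribution to $b_\tau$ has Frobenius norm at most $3r$, by Lemma B.3. The contribution of its complement has second moment $o(1)$, by Cauchy–Schwarz. Hence (7) is $O(\beta^2r^2)=o(1)$.

The total variation distance on $\mathcal F_n$ is at most that on $\mathcal F_\tau$ plus $P_0(\tau<n)$. Pinsker's inequality and Lemma B.2 finish the proof. ∎

### B.5 Proofs of Proposition 5.2 and Corollary 5.3

**Construction.** Take $\kappa=\eta/4$, and let $m$ be the largest integer with $m+L\le d/2$ and $mL\le V$. Then $m=\Omega(\min(d,V)^{1-\kappa/2})$ and $V\le m^{O(1)}$.

Let $Z_1,\dots,Z_L$ be independent standard Gaussian elements of the space of symmetric matrices, with the Frobenius inner product. Put $Y_j=Z_j$ in the null case and $Y_j=Z_j+\beta\omega_j(uu^\top-I)$ in the planted case. For a small absolute constant $c_0$, define
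$$P(x,y)=a\sum_jy_j\langle Y_j,xx^\top-I\rangle,\qquad a=\frac{c_0}{\sqrt{mV}}.$$
With probability $1-o(1)$, we have $\|P\|_2^2=2a^2\sum_j\|Y_j\|_F^2\le2c_0^2$.

Partition $\Omega=\{\|x\|^2\le4m,\ \|y\|^2\le4L\}$ into small cells. On each cell, let $f_2$ equal the value of $P$ at a representative point plus an independent $\mathcal N(0,1/4)$ variable. Let $f_2=0$ outside $\Omega$. Using one more coordinate, define
$$f=f_1(x_0)f_2(x,y),\qquad f_1(x_0)=e^{Rx_0-R^2}.$$
Here $\|f_1\|_2=1$, and the smoothed version $g_1$ satisfies $g_1(\sqrt{R^2-1})\ge e^{R^2/2-1}$. For fine enough cells, $\|f\|_2\le1$ with probability $1-o(1)$.

**The two shifts.** With probability $1-o(1)$, uniformly on the ball of radius $R$,
$$g(\delta_0,\delta,\delta')=a\,g_1(\delta_0)\sum_j\delta'_j\,\delta^\top Y_j\delta+o(\epsilon).$$
Indeed, restricting $P$ to $\Omega$ costs $e^{R^2/2-\Omega(L)}=o(\epsilon)$. The discretization and cell noise contribute an error that tends to zero with the mesh. For the noise, this holds because it is bounded in $L^2$ and tends weakly to zero in probability, while the likelihood ratios of the shifts form a compact subset of $L^2$.

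A net argument gives $|\sum_j\delta'_j\delta^\top Z_j\delta|=O(\sqrt m)\|\delta'\|\|\delta\|^2$ for all $\delta,\delta'$, with probability $1-o(1)$. Put $\varrho=\|(\delta,\delta')\|$. Cauchy–Schwarz gives $|g_1(\delta_0)|\le e^{(R^2-\varrho^2)/2}$, and $\varrho^3e^{-\varrho^2/2}$ is bounded. So in the null case $\Delta_f(R)=O(c_0\epsilon)\le\epsilon/2$.

In the planted case, take $\delta_0=\sqrt{R^2-1}$, $\delta=u/(\sqrt2\|u\|)$ and $\delta'=\omega/\sqrt2$. This gives $\Delta_f(R)=\Omega(\epsilon\log m)>\epsilon$.

**Simulation.** Consider a query in a new cell with representative $(x,y)$, and put $M=4a\sqrt L(xx^\top-I)$. The answer can be simulated from the vector $(\langle Y_j,M\rangle)_j+\mathcal N(0,I_L)$. One takes its inner product with $y/(4\sqrt L)$ and adds the missing noise. For small $c_0$, we have $\|M\|_F^2\le Lm/V$.

Regard the noise of round $t$ as an extra Gaussian coordinate $\mathbf e_t$, so that the measurements $(M_t,\mathbf e_t)$ are exact. Orthonormalize them in order, and let $A_t$ be the matrix components of the resulting vectors. The responses then have the laws in B.1, and Bessel's inequality gives the first part of (2). If $\Gamma$ is the Gram matrix of the $M_t$, then
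$$\sum_t\|A_t\|_F^2=\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\le nLm/V.$$
This is at most $p^2$ when $n\le Vm^{1-3\kappa}$. By Theorem B.1, applied for each fixing of the coins, no certifier makes so few queries. For large $V$, we have $m^{1-3\kappa}\ge\min(d,V)^{1-\eta}$. This proves Proposition 5.2.

**Non-adaptive queries.** In a block of at least $T^2$ unused coordinates, take the slab $S_e$ of Proposition 5.1 with $t=2R$ and random $e$. Replace $f_1$ by the unit-norm multiple of $e^{\sqrt{R^2-1}\langle e,\cdot\rangle}\mathbf 1_{S_e}$. Its smoothed value at $\sqrt{R^2-1}\,e$ is still $\Omega(e^{R^2/2})$, so both shift bounds persist.

With probability at least $0.9$, only $O(ne^{-2R^2})$ of $n$ non-adaptive queries meet the slab. All other queries return zero. Applying the simulation to the queries that meet the slab proves Corollary 5.3. ∎

## C Details and Proofs of Section 6

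### C.1 Proof of Proposition 6.1

Put $\rho=R/\sqrt m$ and $s=1-1/T$. Call an error *small* if it is at most $\operatorname{poly}(T)e^{R^2/2}/\sqrt m$. For large $c$, the sum of the small errors below is at most $\epsilon$.

Let $f=\sum_kf_k$ be the Hermite decomposition, and put $W_k=\|f_k\|_2^2$. For unit vectors $\theta,\theta'$,
$$\mathbb Ef_k(A\theta)f_{k'}(A\theta')=\mathbf 1_{k=k'}W_k\langle\theta,\theta'\rangle^k.\tag{8}$$
In particular, $\mathbb E\|F\|_2^2\le1$ and $\mathbb E(G(0)-g(0))^2\le1/m$. Let $Q_v$ denote Gaussian smoothing with variance $v$. We compare $G(Re)$ with
$$\Psi(e)=Q_{1-\rho^2}f(\rho Ae)=\sum_k\rho^kf_k(Ae).$$

**Step 1 (Poisson kernel).** Let $U(e)=\int F(\theta)K_e(\theta)\,d\theta$, where $d\theta$ is the uniform probability on the sphere and
$$K_e(\theta)=(1-\rho^2)(1-2\rho\langle e,\theta\rangle+\rho^2)^{-m/2}.$$
Suppose $|\langle e,y\rangle|$ and $|\|y\|-\sqrt m|$ are at most a large constant times $\sqrt T$. Expanding the logarithm gives
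$$K_e(y/\|y\|)=w(\langle e,y\rangle)\big(1+O(T^2/\sqrt m)\big).$$
Both kernels have $L^4$ norm $e^{O(T)}$, since $K_e(\theta)\le e^{2R\sqrt m|\langle e,\theta\rangle|}$. The remaining $y$ are therefore negligible, and the $L^2$ distance between the kernels is small. By Cauchy–Schwarz, $\sup_e|G(Re)-U(e)|$ is small when $\|F\|_2=O(1)$.

**Step 2 (Spherical harmonics).** Let $F_{k\ell}$ be the degree-$\ell$ harmonic component of $\theta\mapsto f_k(A\theta)$. By (8), $\mathbb E\|F_{k\ell}\|_2^2=W_k\pi_{k\ell}$, where $(\pi_{k\ell})_\ell$ is a probability vector supported on $\ell\le k$.

The Poisson operator with parameter $s$ multiplies degree $\ell$ by $s^\ell$. Hence $\sum_\ell\pi_{k\ell}s^\ell=\mathbb E\tau^k$, where $\tau=\langle\theta,\theta'\rangle$ and $\theta'$ follows the Poisson kernel at $s\theta$. Harmonicity gives $\mathbb E\tau=s$ and $\operatorname{Var}\tau=(1-s^2)/m$. Moreover,
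$$\tau^k-s^k-ks^{k-1}(\tau-s)=(\tau-s)^2\sum_{i=0}^{k-2}(i+1)s^i\tau^{k-2-i}\le T^2(\tau-s)^2.$$
Since $s^\ell-s^k\ge s^\ell/T$ for $\ell<k$, it follows that $\sum_{\ell<k}\pi_{k\ell}s^\ell\le T^3/m$.

Now $U-\Psi=\sum_\ell\rho^\ell H_\ell$, where $H_\ell=\sum_{k>\ell}(1-\rho^{k-\ell})F_{k\ell}$. A spherical harmonic of degree $\ell$ satisfies $\|H_\ell\|_\infty^2\le\binom{m+\ell-1}{\ell}\|H_\ell\|_2^2$. Cauchy–Schwarz gives
$$\mathbb E\|U-\Psi\|_\infty^2\le(1-\rho^2/s)^{-m}\sum_\ell s^\ell\,\mathbb E\|H_\ell\|_2^2=O(T^3e^{R^2}/m).$$

**Step 3 (Comparison with actual shifts).** Define
$$\psi(x)=\sup_{\|\delta\|\le R+1/T}|Q_{1-\rho^2}f(\rho x+\delta)-g(\delta)|.$$
The expression inside the absolute value is $Q_sh_x(\delta)$, where $h_x(y)=Q_{1-s-\rho^2}f(\rho x+y)-Q_{1-s}f(y)$. For independent $X\sim\gamma$ and $Y\sim\mathcal N(0,sI)$,
$$\mathbb Eh_X(Y)^2=\sum_kW_k\big((s+\rho^2)^k-s^k\big)\le2T\rho^2.$$
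Also $|Q_sh(\delta)|^2\le e^{\|\delta\|^2/s}\,\mathbb Eh(Y)^2$. Thus $\psi$ is small on a closed set $\mathcal K$ of measure at least $0.99$. By Cauchy–Schwarz, $g$ is $O(Re^{R^2/2})$-Lipschitz on the ball of radius $R+1/T$.

By (A6) and (A1), with probability at least $0.99$, every $Ae$ lies within $\sqrt m+5$ of $\mathcal K$. Then $\rho Ae=\rho x+\delta$ with $x\in\mathcal K$ and $\|\delta\|\le R+5\rho$. Hence $\sup_e|\Psi(e)-g(0)|\le\Delta_f(R)$, up to a small error.

Conversely, let $ra$ attain $\Delta_f(R)$, where $\|a\|=1$ and $r\le R$. Choose a unit vector $e$, depending only on $A^\top a$, such that $\langle A^\top a,e\rangle=(r/R)\|A^\top a\|$. For an independent standard normal $\zeta$, the vector $X=(I-aa^\top)Ae+\zeta a$ is standard Gaussian. With probability at least $0.98$, we have $X\in\mathcal K$ and $\rho Ae=\rho X+(r+O(\rho))a$. Then $\Psi(e)$ is within a small error of $g(ra)$.

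Markov's inequality for the three earlier second moments completes the proof. ∎

### C.2 Proof of Proposition 6.2

Assume $q\ge sp$, since otherwise nothing needs to be removed. The algorithm works in rounds, and $S$ denotes the current remainder. Put $\rho=\sqrt{1-T^{-2}}$ and
$$k(y)=\frac1{1+e^{-T(y-t)}},\qquad D(x)=\Pr_{z\sim\gamma}(\rho x+z/T\in S).$$
For a unit vector $e=(e_0,\bar e)\in\mathbb R^{1+m}$ and a standard Gaussian $(x_0,x)$, define
$$J_S(e)=\mathbb E\big[D(x)\,k(e_0x_0+\langle\bar e,x\rangle)\big],\qquad M(S)=\max_eJ_S(e)\exp(e_0).$$

Conditioning on $X=\rho x+z/T$ gives $J_S(e)=\mathbb E[\mathbf 1_S(X)K_e(X)]$. Here $K_e\in[0,1]$ is a nondecreasing function of $\langle\bar e,X\rangle$, and
$$\mathbb EK_e\le p+\varphi(t)/(T-|t|)\le2p.$$
If $e_0=0$, then $K_e\ge1/5$ on $\{\langle\bar e,X\rangle>t\}$. It therefore suffices to reach $M(S)\le sp/5$.

We show that, while $M(S)>sp/5$, one round multiplies $M(S)$ by at most $1-T^{-8}$. Since $M$ never increases, $O(T^9)$ rounds then suffice. Only the near-maximizers
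$$\mathcal E=\{e:\ J_S(e)\exp(e_0)\ge(1-T^{-8})M(S)\}$$
need attention. They satisfy $J_S(e)\ge sp/20$.

**Step 1 (Near-maximizers are averages of local means).** Let $\nu_e$ be the law proportional to $Dk\,d\gamma$. Wherever $J_S(e)\ge e^{-O(T)}$, its density is at most $e^{O(T)}$. We have $k'=Tk(1-k)$ and $|k''|\le T^2k$. By (A2), the first two derivatives of $\log J_S$ along great circles are $O(T^{3/2})$ and $O(T^3)$ there.

At $e\in\mathcal E$, the spherical gradient of $\log J_S+e_0$ thus has norm $O(T^{-5/2})$. Otherwise a step of length $T^{-11/2}$ would exceed the maximum.

Let $\bar z(x)=\mathbb E[z\mid\rho x+z/T\in S]$, so that $\nabla D=\rho TD\bar z$. Gaussian integration by parts identifies the spherical gradient as the projection of $(1,u_e)$ onto $e^\perp$, where
$$u_e=\frac{\mathbb E[k'\,\nabla D]}{J_S(e)}=\rho T^2\,\mathbb E_{\nu_e}\big[(1-k)\,\bar z(x)\big].$$
Since $\|(1,u_e)\|\ge1$, the vector $e$ is within $O(T^{-5/2})$ of one of $\pm(1,u_e)/\|(1,u_e)\|$.

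**Step 2 (A list of directions).** Let $j$ be a large power of $T$. Draw $\lceil200j/(sp)\rceil$ Gaussian pairs $(x,z)$, and call $x$ a *seed* if $\rho x+z/T\in S$. For each seed, draw $\operatorname{poly}(T)m/s$ fresh vectors $z$. Let $\hat z$ be the average of those with $\rho x+z/T\in S$, or zero if there are none.

For every set $I$ of at most $j$ seeds, put
$$\pm\frac{(1,\hat u)}{\|(1,\hat u)\|},\qquad\hat u=\frac{\rho T^2}j\sum_{i\in I}\hat z_i,$$
on a list. The size of the list is at most some $\ell=\exp(\operatorname{poly}(T))$.

Fix $e\in\mathcal E$. For the analysis only, give each seed an independent $x_0$ and mark it with probability $k$. The marked seeds are independent samples from $\nu_e$, and their expected number is at least $10j$.

For a large constant $c$, the points with $D(x)<sT^{-c}$ contribute $O(T^{1/2-c})$ to $\mathbb E_{\nu_e}\|\bar z\|$. This follows from $\|\bar z\|^2\le2\log(1/D)$. At all other points, (A2) gives $\|\bar z\|^2=O(T)$, and the sample size can be chosen so that $\mathbb E\|\hat z-\bar z\|^2\le T^{-c}$.

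Among the first $j$ marked seeds, keep each one having $D\ge sT^{-c}$ with probability $1-k$. By Chebyshev's inequality, the resulting $\hat u$ is within $T^{-3}$ of $u_e$ with probability at least $1/2$. This is Maurey's sampling argument. With Step 1, it shows that the list comes within $T^{-2}$ of $e$ with probability at least $1/2$.

It follows that every $3T^{-2}$-separated subset of $\mathcal E$ has at most $2\ell$ points, since one list element serves at most one of them. Repeat the construction $\operatorname{poly}(T)$ times and merge the lists. By a union bound over a maximal separated subset, with probability at least $1-e^{-2T}$, every point of $\mathcal E$ is within $4T^{-2}$ of the merged list.

**Step 3 (Removal).** Query a fresh Gaussian sample of size $\operatorname{poly}(T)q/(sp)^2$, with empirical measure $\hat\gamma$. Call a halfspace *listed* if its normal is $\bar e$ for some $e$ on the list; its offset is arbitrary. Put $c_1=10^{-3}$. Starting from $S'=S$, remove listed halfspaces $\Sigma$ from $S'$ as long as one satisfies
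$$\hat\gamma(S'\cap\Sigma)\ge c_1s\,(p+\gamma(\Sigma)).$$

The sets $S'\cap\Sigma$ obtainable with $O(q/(sp))$ removals have logarithmic growth function at most $\operatorname{poly}(T)q/(sp)$. By (A7), with probability at least $1-e^{-2T}$, all of them satisfy
$$\hat\gamma\le2\gamma+c_1sp/2,\qquad\gamma\le2\hat\gamma+c_1sp/2.$$
Each removal thus takes true mass at least $c_1s(p+\gamma(\Sigma))/4$. Over all rounds together, there are $O(q/(sp))$ removals, and their measures sum to $O(q/s)$.

At termination, $\gamma(S'\cap\Sigma)\le3c_1s(p+\gamma(\Sigma))$ for every listed halfspace. Integrating over the superlevel sets of $K_{e'}$ gives $J_{S'}(e')\le9c_1sp$ for each $e'$ on the list.

If $\|e-e'\|\le4T^{-2}$, the two values of $k$ differ by a factor at most $2$, outside an event of probability $e^{-\Omega(T^2)}$. Hence, for $e\in\mathcal E$,
$$J_{S'}(e)\exp(e_0)\le sp/10\le M(S)/2.$$
Outside $\mathcal E$, the required bound follows from $J_{S'}\le J_S$.

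With probability at least $1-e^{-2T}$, a round has at most $\operatorname{poly}(T)q/(sp)$ seeds. Summing the costs and failure probabilities over the rounds proves the proposition. ∎

### C.3 Proof of Proposition 6.3

Put $t_*=2R+\sqrt{2\log V}$, $\epsilon'=\epsilon/T^4$ and $p(t)=\bar\Phi(t)$. By (1) and direct calculation,
$$p(t)w(t)^2\le e^{R^2},\qquad w(t_*)^2/\epsilon^2=N_{\rm tail}.\tag{9}$$

**Step 1 (Truncation).** Let $\bar w$ equal $0$ up to $-t_*$, equal $w$ on $(-t_*,t_*]$, and equal $w(t_*)$ beyond. By (1), $\|w-\bar w\|_2\le\epsilon$. So it suffices to estimate $\mathbb E[F(X)\bar w(\langle e,X\rangle)]$.

The values $|F|>\sqrt{N_{\rm tail}}$ contribute at most $\epsilon$, by (9). Split the rest into $O(T)$ layers: $\{|F|\le1\}$ for $H=1$, and $\{H/2<|F|\le H\}$ for $H=2,4,\dots$. Layer $H$ has measure at most $q=4/H^2$.

**Step 2 (Decomposition).** Fix a layer, and take a grid of spacing $1/T$ on $[-t_*,t_*]$, starting at $-t_*$. Call a pair $(s,t)$ *active* if
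$$Hs\,p(t)w(t)\ge\epsilon'.$$
For $s=1,\frac12,\dots,H^{-2}$ in turn, apply Proposition 6.2 to the remainder of the layer at each grid point $t$ with $(s,t)$ active. By (9), the two cost terms satisfy
$$\frac{qm}{s^2p(t)}\le\frac{4m\,p(t)w(t)^2}{\epsilon'^2}\le4T^8mV,\qquad\frac q{s^2p(t)^2}\le\frac{4w(t)^2}{\epsilon'^2}\le4T^8N_{\rm tail}.$$

Let $P_s$ be the part removed at stage $s$. Assign the final remainder the index $s=1/(2H^2)$, and cover it by the whole space. Each $P_s$ is then covered by known halfspaces of total measure at most $\operatorname{poly}(T)/(H^2s)$.

For each grid point $t$ and each halfspace $\Sigma$ of measure $p(t)$,
$$H\gamma(P_s\cap\Sigma)\,w(t)\le2\max\{Hs\,p(t)w(t),\ \epsilon'\}.\tag{10}$$
To see this, let $s'$ be the last earlier threshold that was active at $t$, or $1$ if there was none. The density of $P_s$ in $\Sigma$ is at most $s'$. Either $s'\le2s$, or $(s'/2,t)$ is inactive.

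**Step 3 (Importance sampling).** Choose a halfspace from the cover of $P_s$ with probability proportional to its measure, and sample $\gamma$ conditioned on it. The density $h$ of this law relative to $\gamma$ is known, and on $P_s$,
$$|F|/h\le B:=\operatorname{poly}(T)/(Hs).$$
One query reveals both $F(x)$ and whether $x\in P_s$. We want to estimate
$$I(e,\tau)=\mathbb E\big[F(X)\mathbf 1_{P_s}(X)\mathbf 1\{\langle e,X\rangle>\tau\}\big].$$

Draw $n$ samples, and attach an independent uniform variable $\upsilon\in[0,1]$ to each. Apply (A7) to the events
$$\{x\in P_s,\ \ \upsilon\le F_\pm(x)/(Bh(x)),\ \ \langle e,x\rangle>\tau\}.$$
Their probabilities differ by $I(e,\tau)/B$. Since halfspaces have VC dimension $m+1$, we may take $\Lambda=O(mT/n)$ at failure probability $e^{-T}$. A choice $n=\operatorname{poly}(T)mV$ gives
$$B\Lambda\le\epsilon'^2e^{-R^2}/(Hs).$$

Let $t$ be the largest grid point not exceeding $\tau$. If $(s,t)$ is inactive, estimate $I(e,\tau)$ by zero. By (10), the error is at most $2\epsilon'/w(t)$. If $(s,t)$ is active, use the empirical estimate. By (9) and (10), its error is
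$$O\Big(\sqrt{B\Lambda\cdot Hs\,p(t)}+B\Lambda\Big)=O\big(\epsilon'/w(t)\big),$$
simultaneously for all $e$ and $\tau$.

The contribution of $P_s$ is $\int I(e,\tau)\,d\bar w(\tau)$, and the grid cell starting at $t$ has $d\bar w$-mass $O(w(t))$. There are $O(T^{3/2})$ cells and $O(T^2)$ pieces over all layers. The total error is therefore $O(T^4\epsilon')=O(\epsilon)$, and the total failure probability is at most $\operatorname{poly}(T)e^{-T}\le0.01$. ∎
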